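# Sharp Limits on Convexifying the Dual Feasible Set of Non-Rectangular $L_p$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual formulation of Kumar et al. for non-rectangular $L_p$ robust Markov decision processes (MDPs) optimizes over the set $\mathcal D$ of occupancy matrices of stationary policies. Their experiments suggest that $\mathcal D$ is not convex, and they ask how the dual can be exploited. We determine how well $\mathcal D$ can be convexified, measuring error in total variation from the worst start state.

With $S$ states and $A$ actions, a linear program with $S^2A$ inequalities has error at most the discount factor $\gamma$. This is optimal: for every $\epsilon>0$, there are MDPs with a constant number of actions on which no polynomial-size semidefinite program approximates the convex hull of $\mathcal D$ within $\gamma-\epsilon$. With two actions, the unavoidable error still tends to $1$ as $\gamma\to1$. Further, for every fixed $A\ge2$, we give explicit MDPs whose hull needs a linear or second-order cone description of size $A^{S-o(S)}$, essentially the cost of listing all deterministic policies. These bounds concern the feasible set, not the time needed to compute the robust return.

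## 1 Introduction

Robust MDPs seek policies that perform well under every transition kernel in an uncertainty set. When that set couples different states, dynamic programming generally fails, and even policy evaluation is NP-hard [3].

Kumar et al. [1] obtained a dual formulation for an important coupled model, the $L_p$ ball around a nominal kernel. The classical dual of an MDP optimizes over occupancy measures, which form a polytope with at most $SA$ facets [6]. The robust dual optimizes over occupancy *matrices*, which record the occupancy measure of one policy from every start state. Based on sampled projections, [1] suspects that the set $\mathcal D$ of these matrices is non-convex, and leaves open how to exploit the dual.

A natural first step is to replace $\mathcal D$ by a tractable convex set. We show how far this step can go.

**Contributions.**

- We prove that $\mathcal D$ is convex exactly when actions have no effect on transitions.
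- We show that the best worst-case error of polynomial-size relaxations is exactly $\gamma$, when the number of actions may be any constant. A simple linear program attains it. The lower bound is unconditional for semidefinite programs, and we prove matching NP-hardness for linear optimization over $\mathcal D$.
- For fixed $A\ge2$, $\gamma$ and $\epsilon>0$, we show that error $c/S^2$, for a small constant $c$, can require linear or second-order cone programs of size $A^{(1-\epsilon)S}$. Size $A^S$ always gives error zero.

All hard instances satisfy the standing assumption of [1], that the ball contains only valid kernels, with a radius of order $1/S$.

### 1.1 Related Work

**Robust MDPs.** Convex formulations for rectangular uncertainty are studied in [5]. For non-rectangular uncertainty, policy optimization is NP-hard with finitely many kernels [4], while policy evaluation over $L_1$ balls is polynomial [2]. These results do not address descriptions of $\mathcal D$.

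**Occupancy Matrices.** These matrices are the successor representations of Dayan [7]. Our description of their hull is a matrix analogue of the line theorem for value functions [8]. Exact questions comparing several start states under one deterministic stationary policy are known to be NP-hard [9]. We know of no earlier size bound or approximation threshold for $\mathcal D$.

**Extended Formulations.** We use the factorization method [10, 11, 12]. The closest predecessors of our exponential bound are the results for the correlation polytope [11, 13], including the $1.5^n$ bound of Kaibel and Weltge. That polytope has only $2^n$ vertices, whereas we need base $A$ for every $A$. Our semidefinite bound uses the lifting theorem of Lee, Raghavendra and Steurer [14]. Exponential semidefinite bounds for other problems have appeared recently [15, 16]; we do not use them.

## 2 Preliminary

An MDP has $S$ states, $A\ge2$ actions, nominal kernel $\hat P$, reward $R$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. For a stationary policy $\pi$, put
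$$D^\pi=(I-\gamma\hat P^\pi)^{-1},\qquad M^\pi(s;s',a)=D^\pi(s,s')\,\pi(a|s'),\qquad \mathcal D=\{M^\pi:\pi\in\Pi\}.$$
Each row $(1-\gamma)M^\pi_s$ is a distribution on state-action pairs. We write $u=\mathbf 1/S$.

The uncertainty set is $\mathcal U_p=\{P:\|P-\hat P\|_p\le\beta,\ P\mathbf 1=\mathbf 1\}$, with the entrywise norm. The dual formulation of [1] is
$$J^*_{\mathcal U_p}=\max_{M\in\mathcal D}\ \min_{k,b}\Big[\mu^\top MR-\gamma\,\mu^\top Mb\,\frac{k^\top MR}{1+\gamma k^\top Mb}\Big],\tag{1}$$
where $\|k\|_p\le1$, $\mathbf 1^\top k=0$, $b\ge0$ and $\|b\|_p\le\beta$. Call an MDP *$c$-positive* if all entries of $\hat P$ are at least $c/S$. Then all kernels in $\mathcal U_p$ are valid for every $p$ and every $\beta\le c/S$.

**Relaxations.** A *relaxation* is a convex set $Q\supseteq\mathcal D$. Its error is
$$\operatorname{err}(Q)=\sup_{M\in Q}\operatorname{dist}(M,\operatorname{conv}\mathcal D),\qquad \operatorname{dist}(M,M')=\frac{1-\gamma}{2}\max_s\|M_s-M'_s\|_1 .$$
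The diameter of $\mathcal D$ is at most $1$. Measuring distance to the hull, rather than to $\mathcal D$, only strengthens a lower bound.

The set $Q$ has *linear*, *second-order cone* or *semidefinite size* at most $r$ if it is an affine image of an affine section of $\mathbb R_+^r$, $(\mathbb S^2_+)^r$ or $\mathbb S^r_+$, respectively. Here $\mathbb S^r_+$ is the cone of positive semidefinite $r\times r$ matrices, and $\mathbb S^2_+$ is isomorphic to the three-dimensional second-order cone. The description may depend arbitrarily on $\hat P$ and $\gamma$.

**Tests.** A *test* consists of a distribution $\lambda$ on start states and a reward vector $R_s\in[0,1]^{SA}$ for each start state. Its value is
$$\Phi(M)=\tfrac12+(1-\gamma)\sum_s\lambda_s\langle M_s,R_s-\tfrac12\mathbf 1\rangle .$$
On $\mathcal D$, this is the average normalized return. Tests are affine and $1$-Lipschitz for $\operatorname{dist}$.

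## 3 Method

We first describe $\mathcal D$, and then treat small relaxations and accurate relaxations in turn. All proofs are in the appendix.

### 3.1 Geometry of the Dual Feasible Set

**Proposition 3.1.** *The set $\operatorname{conv}\mathcal D$ is the convex hull of the $A^S$ matrices of deterministic policies. The set $\mathcal D$ is convex if and only if $\hat P(\cdot|s,a)$ is independent of $a$ for every $s$.*

This confirms the numerical observation of [1]. The next result shows that occupancy matrices are not an accident of the derivation of (1).

**Proposition 3.2.** *For every $p$, every $\mu$ and every valid radius $\beta>0$, there are kernels $P_1,\dots,P_S\in\mathcal U_p$ and an invertible matrix $B$ such that, for all $\pi$, row $s$ of $BM^\pi$ is the state-action occupancy measure of $\pi$ under $P_s$.*

Thus any formulation that records a policy's occupancy measure under all kernels in the ball contains a linear copy of $\mathcal D$.

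### 3.2 Polynomial-Size Relaxations

The simplest relaxation writes the classical flow constraints once for each start state:
$$\mathcal L=\Big\{M\ge0:\ \sum_aM(s;s',a)-\gamma\sum_{s'',a}M(s;s'',a)\hat P(s'|s'',a)=\mathbf 1(s=s')\quad\forall s,s'\Big\}.$$
It has linear size at most $S^2A$. It ignores the requirement that all rows come from one policy.

**Proposition 3.3.** *Every $M\in\mathcal L$ satisfies $\operatorname{dist}(M,M^\pi)\le\gamma$ for the policy $\pi(a|s)\propto M(s;s,a)$.*

One might expect constraints linking the rows to improve this guarantee. Our main result shows that, in the worst case, polynomially many such constraints cannot.

**Theorem 3.4.** *Fix $\gamma\in(0,1)$ and an integer $h\ge4$, and let $\eta_h=(2h+3)2^{-h}$. There are $c>0$ and a sequence of $c$-positive MDPs with $A=4^h$ and $S\to\infty$ for which every relaxation with*
$$\operatorname{err}(Q)\le\gamma(1-\eta_h)$$
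*has semidefinite size $S^{\omega(1)}$. The same holds with $A=2$ and $\operatorname{err}(Q)\le\gamma^{3h}(1-\eta_h)$.*

Since $\eta_h\to0$, the threshold is exactly $\gamma$. For two actions and $\gamma\ge15/16$, take $h=\lceil\log_2\frac1{1-\gamma}\rceil$. The unavoidable error is then at least $1-(5h+3)(1-\gamma)$. Its gap to $1$ matches that of Proposition 3.3 up to a logarithmic factor.

The same threshold applies to arbitrary algorithms.

**Theorem 3.5.** *Fix $\gamma\in(0,1)$ and $0<\epsilon<\gamma/2$. There are constants $A$ and $c>0$ such that, given a $c$-positive MDP with $A$ actions and a test $\Phi$, it is NP-hard to distinguish $\max_{\mathcal D}\Phi\ge\gamma-\epsilon$ from $\max_{\mathcal D}\Phi\le\epsilon$.*

In comparison, optimizing over $\mathcal L$ locates $\max_{\mathcal D}\Phi$ in an interval of length $\gamma$.

### 3.3 Accurate Relaxations

Take states $\{o,e\}\cup[m]$ with $m=S-2$, and actions $\{0,\dots,A-1\}$. For $s\in[m]$, let $x(s,a)=a$ and $w_s=(-1)^s$. Let $x(o,a)=0$, $x(e,a)=1$, $w_e=0$ and $w_o=-\sum_{s\in[m]}w_s$. Define
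$$\hat P(s'|s,a)=\frac1S+\frac{x(s,a)\,w_{s'}}{2SA}.\tag{2}$$
This is a $\frac12$-positive rank-one perturbation of the uniform kernel.

**Theorem 3.6.** *Fix $A\ge2$, $\gamma\in(0,1)$ and $\epsilon>0$. There is $c>0$ such that, for all large $S$, every relaxation for the kernel (2) with error at most $c/S^2$ has linear size and second-order cone size at least $A^{(1-\epsilon)S}$. In particular, both sizes of $\operatorname{conv}\mathcal D$ are $A^{S-o(S)}$.*

The matching upper bound uses one nonnegative weight for each deterministic policy.

## 4 Revealing the Obstruction

The first action carries a fraction $1-\gamma$ of the occupancy, and rounding $\mathcal L$ reproduces it. The remaining fraction $\gamma$ can be lost because trajectories from different starts meet at one state and need different actions there.

Making this conflict nearly total takes some care. To encode a constraint satisfaction problem, let the first action choose a value $\ell$ for a variable $v$. The reward cannot see that action later, so the next state must record $(v,\ell)$. But the policy at that state then sees $\ell$ too, and can approve every value.

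We prevent this by running one shifted copy of the problem for each element $g$ of a group, with all copies sharing the states $(v,\ell)$. Each state can approve only one copy, so an average copy has one approved value per variable. A genuine assignment $x$ serves all copies at once, because copy $g$ visits only $(v,x_v+g)$. Using disjoint copies of one solution is in the spirit of hardness proofs for allocation problems [17].

> **Message to Practitioners.** In the worst case, separate flow constraints for each start state are already as accurate as any polynomial-size semidefinite relaxation of $\mathcal D$. A better guarantee must use the structure of the kernel or of the objective.

## 5 Discussion

The small convex feasible set of the classical dual has no counterpart in (1). In the worst case, polynomial size gives error $\gamma$, and an exact linear description essentially lists every deterministic policy.

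These results do not show that the particular objective in (1) is hard to optimize. A method could solve (1) without describing all of $\operatorname{conv}\mathcal D$.

**Future Work.** We do not determine the exact threshold for each fixed $A$, or the growth rate hidden in $S^{\omega(1)}$. The methods of [15, 16] may help with the latter.

# Appendix

Symbols introduced in a section of the appendix are local to that section. Logarithms have base $2$.

## A Helper Results

**Fact A.1** (factorization [10, 11, 12]). *Let $z_i\in Q$ be finitely many points, and let $\ell_j$ be finitely many affine functions nonnegative on $Q$. If $Q$ has linear (respectively, semidefinite) size $r$, then the matrix $(\ell_j(z_i))$ has nonnegative (respectively, positive semidefinite) rank at most $r+1$.*

This form follows from conic duality on the smallest face of the cone that contains the section.

**Fact A.2** ([14, Theorem 1.8]). *Suppose $f:\{0,1\}^m\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $d$. For $n\ge2m$, the matrix $(f(z_T))$, indexed by $m$-subsets $T\subseteq[n]$ and $z\in\{0,1\}^n$, has positive semidefinite rank at least $C_f(n/\log n)^{d/2}$, where $C_f>0$.*

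**Fact A.3** (the PCP theorem and [18]). *For every $\zeta>0$, it is NP-hard to distinguish value $1$ from value at most $\zeta$ for left-regular projection games over suitable constant-size alphabets. Projections go from left labels to right labels.*

**Fact A.4** (a consequence of [19]). *For all $q\ge2$ and $r$, there is a $q$-uniform hypergraph on a set $V$ with more than $q|V|$ edges, in which any at most $r$ edges have an acyclic incidence graph.*

**Fact A.5** ([20]). *A regular $2^j$-gon, and hence the cone over it, has linear size $O(j)$.*

## B Convexity of $\mathcal D$

**Proof of Proposition 3.1.** Put
$$W^\pi(s,s')=D^\pi(s,s')/D^\pi(s',s')=\mathbb E_s^\pi[\gamma^{\tau}],$$
where $\tau\ge0$ is the hitting time of $s'$. The column $W^\pi(\cdot,s')$ does not depend on $\pi(\cdot|s')$.

Fix $\pi$ and $s'$. Let $\pi^a$ play $a$ at $s'$ and agree with $\pi$ elsewhere. Let $M=\sum_a\theta_aM^{\pi^a}$, with convex weights $\theta_a\propto\pi(a|s')/D^{\pi^a}(s',s')$. Then $M(s;s'',a)=N(s,s'')\pi(a|s'')$ for some matrix $N$. This is immediate for $s''\ne s'$, and follows from the choice of weights for $s''=s'$.

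Since $M\in\mathcal L$, we have $N(I-\gamma\hat P^\pi)=I$, so $M=M^\pi$. Repeating this at every state proves the first claim.

If transitions do not depend on actions, then $M^\pi$ is linear in $\pi$ and $\mathcal D$ is convex. Conversely, suppose $\mathcal D$ is convex. Take policies $\pi,\pi'$ and a state $s'$, and modify them at $s'$ to play distinct actions $a,a'$.

In the midpoint of their matrices, the columns $(s',a)$ and $(s',a')$ are positive multiples of $W^\pi(\cdot,s')$ and $W^{\pi'}(\cdot,s')$. In any member of $\mathcal D$ these columns are proportional. Both $W$-vectors equal $1$ at $s'$, so they coincide. Hence $W=W^\pi$ is independent of $\pi$.

Write $D^\pi=W\operatorname{diag}(z^\pi)$. Then $W$ is invertible, and $Wz^\pi=\mathbf 1/(1-\gamma)$ determines $z^\pi$. So $D^\pi$, and therefore $\hat P^\pi$, is independent of $\pi$. ∎

**Proof of Proposition 3.2.** Let $\mathbf e_s$ be the $s$th unit vector, $b_0=\beta/(2SA)$ and $P_s=\hat P+b_0\mathbf 1(\mathbf e_s-u)^\top$. The perturbation has entrywise $1$-norm at most $\beta$, so $P_s\in\mathcal U_p$.

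The state occupancy $d$ under $P_s$ has mass $1/(1-\gamma)$. Therefore
$$d^\top(I-\gamma\hat P^\pi)=\mu^\top+\rho(\mathbf e_s-u)^\top,\qquad\rho=\frac{\gamma b_0}{1-\gamma}.$$
Take $B=\mathbf 1\mu^\top+\rho(I-\mathbf 1u^\top)$. If $Bv=0$, multiplying by $u^\top$ gives $\mu^\top v=0$. Then $v$ is constant, and hence zero. ∎

**Proof of Proposition 3.3.** The flow equations show that each row of $M$ has mass $1/(1-\gamma)$ and that $\sum_aM(s;s,a)\ge1$. Thus $M(s;s,a)$ and $M^\pi(s;s,a)$ are both at least $\pi(a|s)$. The two rows share one unit of mass, so $\|M_s-M_s^\pi\|_1\le2\gamma/(1-\gamma)$. ∎

## C Polynomial-Size Relaxations

### C.1 From Constraints to MDPs

Let $G$ be an abelian group with $|G|\le A$. A *constraint* $C$ consists of variables $v_1,\dots,v_k$ and $A$ accepted words in $G^k$, with repetitions allowed. A system of constraints defines an MDP with two kinds of states.

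- For each constraint $C$ and $g\in G$, there is a state $(C,g)$. Its actions are the accepted words. Action $a$ moves to $(v_j,a_j+g)$ for a uniformly random $j\in[k]$.
- For each variable $v$ and $\ell\in G$, the state $(v,\ell)$ is absorbing. Its actions carry labels in $G$, and every label occurs.

For a subsystem $I$, the test $\Phi_I$ starts uniformly in $I\times G$. From start $(C,g)$, it pays $1$ whenever an action labelled $g$ is played at an absorbing state, and $0$ otherwise.

For lists $L(v)\subseteq G$, define
$$\operatorname{val}_I(L)=\mathbb E_{C\in I}\max_a\Pr_j[a_j\in L(v_j)],\qquad \operatorname{len}_I(L)=\mathbb E_{C\in I,\,j}|L(v_j)|,$$
where $a$ ranges over the accepted words of $C$. We regard an assignment as a family of singleton lists.

**Lemma C.1.**

*(a) Each assignment $x$ has a policy $\pi_x$ such that $\Phi_I(M^{\pi_x})=\gamma\operatorname{val}_I(x)$ for all $I$.*

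*(b) If $\operatorname{val}_I(L)\le\alpha_0+\alpha_1\operatorname{len}_I(L)$ for all $L$, then $\Phi_I\le\gamma(\alpha_0+\alpha_1)$ on $\operatorname{conv}\mathcal D$.*

*Both statements hold, with $\gamma^{3h}$ in place of $\gamma$, for a two-action version of the MDP when $A=4^h$ and $|G|=2^h$. It has $O(A)$ times as many states.*

*Proof.* Suppose a deterministic policy plays the word $a(C,g)$ at $(C,g)$ and the label $b(v,\ell)$ at $(v,\ell)$. Then
$$\Phi_I=\gamma\Pr_{C,g,j}\big[b\big(v_j,a_j(C,g)+g\big)=g\big].\tag{3}$$

For (a), take $b(v,\ell)=\ell-x_v$, and let $a(C,g)$ be an accepted word that agrees most with $x$. The event in (3) becomes $a_j=x_{v_j}$.

For (b), Proposition 3.1 lets us consider only deterministic policies. Put $L_g(v)=\{\ell:b(v,\ell+g)=g\}$. Each absorbing state contributes to exactly one list, so $\sum_g|L_g(v)|=|G|$. Thus $\mathbb E_g\operatorname{len}_I(L_g)=1$, and
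$$\Phi_I\le\gamma\,\mathbb E_g\operatorname{val}_I(L_g)\le\gamma(\alpha_0+\alpha_1).$$

For two actions, replace each $(C,g)$ by a binary decision tree with $2h$ decisions, the last of which makes the random move. Replace each $(v,\ell)$ by a tree with $h$ decisions, whose absorbing leaves are labelled by $G$. Pay $1$ at leaves labelled $g$. Then (3) holds with factor $\gamma^{3h}$. ∎

### C.2 Gap Instances

Let $q=2^h$, $G=\mathbb F_q$ and $k=q$. Index the positions of a word by $\mathbb F_q$, and let
$$\mathcal R=\{(\alpha+\alpha'j)_{j\in\mathbb F_q}:\alpha,\alpha'\in\mathbb F_q\}.$$
A *line constraint* accepts a coset $\mathcal R+w$, which has $q^2$ words. Any two coordinates of a uniform word in $\mathcal R$ are independent and uniform. Hence every nonzero word of $\mathcal R^\perp$ has weight at least $3$. Encode each field element by $h$ bits.

The next lemma uses the pseudo-expectation construction of Grigoriev and Schoenebeck [21, 22], in the setting of linear codes [23].

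**Lemma C.2.** *For every $d\ge q$, there is a system $I$ of line constraints such that*
$$\operatorname{val}_I(L)\le\frac{2h+1+(\log e)\operatorname{len}_I(L)}{q}\quad\text{for all }L,\tag{4}$$
*and such that, for every $\theta<1$, the function $\theta-\operatorname{val}_I(x)$ is not a sum of squares of polynomials of degree at most $d$ in the bits of $x$.*

*Proof.* Take a hypergraph from Fact A.4 with $r=4d$. On each edge $C$, place a line constraint with an independent uniform shift $w_C\in\mathbb F_q^q$.

*The bound (4).* Fix $L$, and let $N_C=\max_a|\{j:a_j\in L(v_j)\}|$. A fixed codeword plus $w_C$ is uniform. Summing over codewords gives
$$\mathbb E\,2^{N_C}\le q^2\prod_j\big(1+|L(v_j)|/q\big).$$
By independence,
$$\mathbb E\,2^{\sum_CN_C}\le\big(q^2e^{\operatorname{len}_I(L)}\big)^{|I|}.$$
Since $\sum_CN_C=q|I|\operatorname{val}_I(L)$, Markov's inequality shows that (4) fails for this $L$ with probability at most $2^{-|I|}$. There are $2^{q|V|}<2^{|I|}$ choices of $L$. Fix shifts for which (4) always holds.

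*The degree bound.* For $\xi\in\mathbb F_q^V$, let $\chi_\xi(x)=(-1)^{\operatorname{Tr}\langle\xi,x\rangle}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

A *derivation* $y$ assigns to each constraint a word $y_C\in\mathcal R^\perp$, placed on its variables. Its size $|y|$ is the number of nonzero words. Put
$$\partial y=\sum_Cy_C,\qquad\sigma(y)=(-1)^{\operatorname{Tr}\sum_C\langle y_C,w_C\rangle}.$$
If $|y|\le4d$, the nonzero words and their supports form a forest in which every constraint has degree at least $3$. This forest has at least $|y|$ leaves, and each leaf is a variable in the support of $\partial y$. Thus
$$|y|\le4d\ \Longrightarrow\ |y|\le|\operatorname{supp}\partial y|.\tag{5}$$

Call $\xi$ *derivable* if $\xi=\partial y$ with $|y|\le2d$. Applying (5) to a difference shows that $y$ is unique. Define a linear functional by $\tilde{\mathbb E}\chi_\xi=\sigma(y)$ for derivable $\xi$, and $\tilde{\mathbb E}\chi_\xi=0$ otherwise. Then $\tilde{\mathbb E}1=1$.

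Among vectors of weight at most $d$, relate $\xi$ and $\xi'$ if $\xi+\xi'$ is derivable. This is an equivalence relation. For transitivity, the sum of the two derivations has size at most $4d$ and boundary of weight at most $2d$, so it has size at most $2d$ by (5).

Signs multiply under addition of derivations. Hence the matrix $(\tilde{\mathbb E}[\chi_\xi\chi_{\xi'}])$ is block diagonal, with blocks $\varsigma\varsigma^\top$ for sign vectors $\varsigma$. It follows that $\tilde{\mathbb E}[F^2]\ge0$ whenever $F$ is a sum of functions of at most $d$ variables each. This includes every polynomial of degree at most $d$ in the bits.

The indicator that $C$ is satisfied is the average of $\chi_\xi(x)\chi_\xi(w_C)$ over $\xi\in\mathcal R^\perp$, so $\tilde{\mathbb E}$ gives it value $1$. The agreement $\max_a\Pr_j[a_j=x_{v_j}]$ exceeds this indicator by a nonnegative function of $q\le d$ variables, which is a square. Therefore $\tilde{\mathbb E}\operatorname{val}_I\ge1$, and $\tilde{\mathbb E}[\theta-\operatorname{val}_I]<0$. ∎

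### C.3 Proof of Theorem 3.4

Let the variables be all tuples in $[n]^h$, and include every line constraint on every $q$-tuple of variables. Section C.1 gives a kernel $P$ with $S=O_h(n^{hq})$ states. It does not depend on $d$. Each $z\in\{0,1\}^n$ assigns $h$ bits to every variable, and so defines a policy $\pi_z$.

Put
$$\eta=\frac{2h+1+\log e}{q},\qquad\eta'=\frac{2h+2.5}{q},\qquad\theta=1-\eta'+\eta.$$
Then $\eta<\eta'<\eta_h<1$ and $\eta<\theta<1$.

Fix $d\ge q$, and take $I$, on variables $V$, from Lemma C.2. By (4), $f=\theta-\operatorname{val}_I$ is nonnegative on assignments. Each $T\subseteq[n]$ of size $h|V|$, cut in order into $h$-tuples, defines a copy $I_T$ of $I$.

Suppose $\operatorname{err}(Q)\le\gamma(1-\eta')$. Lemma C.1(b) and the Lipschitz property give $\Phi_{I_T}\le\gamma\theta$ on $Q$. Lemma C.1(a) gives
$$\gamma\theta-\Phi_{I_T}(M^{\pi_z})=\gamma f(z_T).$$
By Facts A.1 and A.2, $Q$ has semidefinite size at least $C_f(n/\log n)^{d/2}-1$ for large $n$. Since $d$ is arbitrary, this size is $S^{\omega(1)}$. The argument holds for every discount factor.

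To make the kernel positive, set $\hat P=(1-c)P+c\mathbf 1u^\top$ and $\gamma'=(1-c)\gamma$. Then
$$I-\gamma\hat P^\pi=(I-\gamma'P^\pi)B,\qquad B=I-\frac{\gamma c}{1-\gamma'}\mathbf 1u^\top .$$
So $M\mapsto BM$ maps the occupancy matrices of $(\hat P,\gamma)$ onto those of $(P,\gamma')$. It does not increase size. In the respective metrics, it multiplies distances by at most
$$\frac{1-\gamma'}{1-\gamma}\Big(1+\frac{\gamma c}{1-\gamma'}\Big)=1+\frac{2\gamma c}{1-\gamma}.$$
For a small constant $c$, error $\gamma(1-\eta_h)$ thus becomes error at most $\gamma'(1-\eta')$, and the lower bound applies.

For two actions, use the last part of Lemma C.1, with the factors $\gamma^{3h}$ and $\gamma'^{3h}$. ∎

### C.4 Proof of Theorem 3.5

Take a game from Fact A.3, and identify its right alphabet with a cyclic group $G$. Right vertices are variables. Each left vertex is a constraint on its neighbours, and accepts the projections of its labels. Repeat words if needed so that $A\ge|G|$. The game has value $\max_x\operatorname{val}_I(x)$.

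If this value is $1$, Lemma C.1(a) gives $\max_{\mathcal D}\Phi_I\ge\gamma$.

Suppose it is at most $\zeta$, and fix lists $L$. Lists longer than $\zeta^{-1/2}$ occur on at most a fraction $\sqrt\zeta\operatorname{len}_I(L)$ of the edges. Choosing a random element from each other nonempty list shows that
$$\zeta\ge\sqrt\zeta\,\big(\operatorname{val}_I(L)-\sqrt\zeta\operatorname{len}_I(L)\big).$$
Lemma C.1(b) now gives $\max_{\mathcal D}\Phi_I\le2\sqrt\zeta$.

Finally, mix the kernel with the uniform kernel at weight $c$. Coupled trajectories differ by time $t$ with probability at most $ct$. So the test value of each policy changes by at most $c\gamma/(1-\gamma)$. Take $\zeta$ and $c$ small enough. ∎

## D Accurate Relaxations

As in [11, 13], our valid inequalities come from squared linear forms. We allow large integer coefficients and first analyse one block of constant length. The shattering count below is a multivalued Sauer–Shelah–Pajor bound; compare [24].

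### D.1 One Block

Given integers $t,K$, put $L=tKA$ and
$$X=\{0,\dots,A-1\}^t,\qquad Y=\{0,\dots,K-1\}^t\times\{0,\dots,L-1\}.$$
For $x\in X$ and $y=(b,\ell)\in Y$, let $\varphi(x,y)=\langle b,x\rangle-\ell$.

Fix $0<\delta<1$. In a rectangle $X'\times Y'\subseteq X\times Y$, call $y\in Y'$ *heavy* if $W_y=\{x\in X':\varphi(x,y)=0\}$ has more than $2^{\delta t}$ elements.

**Lemma D.1.** *There are positive integers $t,K,\Delta$, depending only on $A$ and $\delta$, with $\log(9L)\le\delta t$ and the following property. Every rectangle containing no pair with $\varphi=\Delta$ has at most $K^tA^{-t/\delta}$ heavy elements.*

*Proof.* A *box* is a set $T\subseteq[t]$ together with two values $a_i<a_i'$ for each $i\in T$. A set $W\subseteq X$ *shatters* it if all $2^{|T|}$ choices of these values occur among the restrictions $x_T$, $x\in W$.

Every $W$ shatters at least $|W|$ boxes. To see this by induction on $t$, split $W$ by its last coordinate. A box on the first $t-1$ coordinates that is shattered by exactly $j\ge1$ slices yields $1+\binom j2\ge j$ boxes shattered by $W$. Different boxes yield disjoint collections.

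Choose $\alpha\in(0,\frac12)$ with $H_2(\alpha)+2\alpha\log A\le\delta$, where $H_2$ is the binary entropy. At most $2^{\delta t}$ boxes have $|T|\le\alpha t$. Choose $K$ with $K^\alpha\ge2A^{2+1/\delta}$, and set $\Delta=(KA)!$.

For each heavy $y=(b,\ell)$, select a box with $|T|>\alpha t$ shattered by $W_y$. The *signature* of $y$ consists of this box, $\ell$, the entries of $b$ outside $T$, and $\sum_{i\in T}b_ia_i$. There are at most $A^{2t}L^2K^{(1-\alpha)t}$ signatures.

Suppose $y$ and $y'=(b',\ell)$ share a signature. Put $z_i=(b'_i-b_i)(a_i'-a_i)$ for $i\in T$. For every $U\subseteq T$, some $x\in W_y$ equals $a_i'$ on $U$ and $a_i$ on $T\setminus U$. For this $x$,
$$\varphi(x,y')=\langle b'-b,x\rangle=\sum_{i\in U}z_i .$$
Hence no subset of the $z_i$ sums to $\Delta$.

Every positive $z_i$ is less than $KA$ and divides $\Delta$. So each positive value occurs fewer than $\Delta$ times. Exchanging $y$ and $y'$ gives the same bound for negative values. Thus $b$ and $b'$ differ in at most $2KA\Delta$ places, and at most $(tK)^{2KA\Delta}$ heavy elements share a signature.

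Take $t$ so large that $L^2(tK)^{2KA\Delta}\le2^t$ and $\log(9L)\le\delta t$. The number of heavy elements is at most $(2A^2K^{1-\alpha})^t\le K^tA^{-t/\delta}$. ∎

### D.2 Many Blocks

We combine blocks by an information-theoretic argument in the style of [25, 26].

**Lemma D.2.** *Take the parameters of Lemma D.1 and any $B\ge1$. There is $\epsilon_0>0$, independent of $n$, with the following property. Let $\Sigma$ be a nonnegative matrix on $X^n\times Y^n$ such that*

- *$\Sigma(x,y)=1$ if all $\varphi(x_i,y_i)$ vanish;*
- *$\Sigma(x,y)\le B$ if exactly one of them is nonzero;*
- *$\Sigma(x,y)\le\epsilon_0$ if exactly one of them is nonzero and it equals $\Delta$.*

*Then its nonnegative rank $r$ satisfies $(1+\delta)\log r\ge nt(\log A-3\delta)$.*

*Proof.* Write $\Sigma(x,y)=\sum_{j=1}^rf_j(x)g_j(y)$ with nonnegative factors. Let $Z=\{\varphi=0\}\subseteq X\times Y$. Each element of $X$ has exactly $K^t$ partners in $Z$.

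Draw the pairs $(x_i,y_i)$ independently and uniformly from $Z$. Then draw $J=j$ with probability $f_j(x)g_j(y)$. Put $\Omega_i=(J,x_{<i},y_{>i})$. The chain rule and $H(J)\le\log r$ give
$$\sum_iH(x_i|y_i,\Omega_i)\ge H(x|y,J)\ge n(t\log A-\log L)-\log r,\tag{6}$$
$$\sum_iH(y_i|x_i,\Omega_i)\ge H(y|x,J)\ge nt\log K-\log r.\tag{7}$$

Fix $i$. For $\omega=(j,x_{<i},y_{>i})$, $\xi\in X$ and $\upsilon\in Y$, define
$$F_\omega(\xi)=\Pr(x_{<i},y_{>i})\,\mathbb E[f_j(x_{<i},\xi,x_{>i})\mid y_{>i}],$$
$$G_\omega(\upsilon)=\mathbb E[g_j(y_{<i},\upsilon,y_{>i})\mid x_{<i}].$$
Given $(x_{<i},y_{>i})$, the variables $x_{>i}$ and $y_{<i}$ are independent. Hence, for $(\xi,\upsilon)\in Z$,
$$\Pr(\Omega_i=\omega,\ x_i=\xi,\ y_i=\upsilon)=F_\omega(\xi)G_\omega(\upsilon)/|Z|.$$
For any $(\xi,\upsilon)$, the sum $\sum_\omega F_\omega(\xi)G_\omega(\upsilon)$ is the mean of $\Sigma$ with block $i$ set to that pair. It is at most $B$, and at most $\epsilon_0$ if $\varphi(\xi,\upsilon)=\Delta$.

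Let $N=|X||Y|$, $\eta=\epsilon_0^{1/3}$ and $m_\omega=\max F_\omega\max G_\omega$. Then $\sum_\omega m_\omega\le BN$ and $\Pr(\Omega_i=\omega)\le m_\omega$. Define
$$R_\omega=\{F_\omega>\eta\max F_\omega\}\times\{G_\omega>\eta\max G_\omega\}.$$
Call an outcome *bad* if $(x_i,y_i)\notin R_{\Omega_i}$, or if $R_{\Omega_i}$ contains a pair with $\varphi=\Delta$.

The first event has probability at most $\eta BN$. If $R_\omega$ contains such a pair, then $\eta^2m_\omega\le\sum_{\varphi=\Delta}F_\omega G_\omega$. So the second event has probability at most $\epsilon_0N/\eta^2=\eta N$. Choose $\epsilon_0$ so that $(B+1)N\eta\le\delta/\log A$.

Classify the other outcomes as *heavy* or *light*, according to whether $y_i$ is heavy in $R_{\Omega_i}$. Let $\rho$ be the probability of a heavy outcome. Conditioning on this three-way classification, and using Lemma D.1 in the second line, gives
$$H(x_i|y_i,\Omega_i)\le\log3+2\delta t+\rho\,t\log A,$$
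$$H(y_i|x_i,\Omega_i)\le\log3+t\log K-\frac{\rho\,t}{\delta}\log A .$$
Adding $\delta$ times the second line to the first cancels $\rho$:
$$H(x_i|y_i,\Omega_i)+\delta H(y_i|x_i,\Omega_i)\le\log9+2\delta t+\delta t\log K.$$
Sum over $i$, compare with (6) plus $\delta$ times (7), and use $\log(9L)\le\delta t$. ∎

### D.3 Proof of Theorem 3.6

**Quadratic functions.** Identify a deterministic policy $\pi$ with the vector $x_s=x(s,\pi(s))$. Put $\nu=\gamma/(2SA)$, so that $\gamma\hat P^\pi=\gamma\mathbf 1u^\top+\nu xw^\top$. Since $|\nu w^\top x|\le\frac12$,
$$\kappa(x):=\frac{\nu}{1-\nu w^\top x}\ge\frac{\gamma}{3SA}.$$
Using $w^\top\mathbf 1=0$ and $x_o=0$, direct multiplication gives
$$(\mathbf e_s-\mathbf e_o+\kappa x_sw)^\top(I-\gamma\hat P^\pi)=(\mathbf e_s-\mathbf e_o)^\top.$$
Therefore, for $s\in[m]\cup\{e\}$ and $s'\in[m]\setminus\{s\}$,
$$w_{s'}\big[M^\pi(s;s',a)-M^\pi(o;s',a)\big]=\kappa(x)\,x_s\,\mathbf 1(x_{s'}=a).\tag{8}$$

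Take $n=\lfloor m/t\rfloor$ disjoint blocks of length $t$ in $[m]$, and fix the actions at the remaining states. For $y\in Y^n$, write
$$q_y(x)=\Big(\sum_{i=1}^n\varphi(x_{\text{block }i},y_i)-\Delta\Big)^2=\Big(\sum_{s\in[m]}b_sx_s-b_0\Big)^2.$$
Here $0\le b_s<K$ and $b_0=O(S)$, with constants depending only on $A$ and $\delta$. For distinct $s,s'\in[m]$, put
$$\psi_{ss'}(a)=b_sb_{s'}a,\qquad\psi_{es'}(a)=b_{s'}^2a^2-2b_0b_{s'}a+b_0^2/m.$$

Multiply the left side of (8) by $\psi_{ss'}(a)$ and sum over $s,s',a$. Since $x_e=1$, this defines a linear functional $\Psi_y$ with
$$\Psi_y(M^\pi)=\kappa(x)q_y(x)\ge0.$$
The coefficients $\psi_{ss'}$ are $O(1)$ for $s\in[m]$ and $O(S)$ for $s=e$. So $|\Psi_y(M)|\le CS\max_s\|M_s\|_1$ for all $M$, with a constant $C$.

**Linear size.** Suppose $Q$ has linear size $r$ and error at most $\epsilon_1=c_1\gamma(1-\gamma)/S^2$. By Proposition 3.1, $\Psi_y\ge0$ on $\operatorname{conv}\mathcal D$. Hence $\Psi_y+\zeta\ge0$ on $Q$, where $\zeta=2Cc_1\gamma/S$.

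By Fact A.1 and row scaling, the matrix
$$\Sigma(x,y)=\frac{\kappa(x)q_y(x)+\zeta}{\kappa(x)\Delta^2+\zeta}$$
has nonnegative rank at most $r+1$.

It equals $1$ when $\varphi$ vanishes on all blocks. When exactly one block has $\varphi\ne0$, it is at most $B=(L+1)^2$. If that value is $\Delta$, it is at most $\zeta/\kappa(x)\le6CAc_1$. For small $c_1$, Lemma D.2 applies and yields
$$\log(r+1)\ge\frac{(S-2-t)(\log A-3\delta)}{1+\delta}.\tag{9}$$
Here we take $\delta<1/3$, and small enough that (9) implies $r\ge A^{(1-\epsilon/2)S}$ for large $S$.

**Second-order cone size.** Suppose $Q$ is described by $r$ copies of $\mathbb S^2_+$ and has error at most $\tau=\epsilon_1/4$. Choose lifts $z^\pi$ of the $N=A^S$ matrices of deterministic policies. Let $\bar z$ be their mean, with image $\bar M$. In each cone $j$, we have $z_j^\pi\preceq N\bar z_j$.

We replace each cone by a polyhedral subcone containing all the points $(1-\tau)z_j^\pi+\tau\bar z_j$.

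- If $\bar z_j$ is singular, take its nonnegative multiples.
- Otherwise, apply a congruence so that $\bar z_j=I$. The points then have eigenvalues in $[\tau,N]$. The trace-one slice of $\mathbb S^2_+$ is a disc, and the normalized points lie within a fraction $1-\tau/N$ of its radius. By Fact A.5, the cone over an inscribed regular polygon contains them and has linear size $O(\log(N/\tau))=O(S)$.

This gives $Q'\subseteq Q$, of linear size $O(rS)$, containing every $(1-\tau)M^\pi+\tau\bar M$. Dilate $Q'$ about $\bar M$ by $1/(1-\tau)$. The result is a relaxation. Since $\operatorname{conv}\mathcal D$ has diameter at most $1$, its error is at most $2\tau/(1-\tau)\le\epsilon_1$.

The linear bound now gives $r\ge A^{(1-\epsilon/2)S}/O(S)\ge A^{(1-\epsilon)S}$ for large $S$. ∎
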